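# Generalizing a random failing input with a k-field trigger in subexponentially many queries

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to turn one failing input of a black-box system into a product set of inputs that nearly all fail. Suppose the input is drawn uniformly from an unknown product set of failing inputs with $k$ relevant fields. Nothing is assumed about the system elsewhere. For a fixed alphabet, a fixed $\epsilon>0$, and at most $2^{\mathrm{poly}(k)}$ fields, we use $2^{O(\sqrt{k\log k})}$ queries to find a product set that contains the input, has precision at least $1-\epsilon$, and has $2^{O(\sqrt{k\log k})}$ relevant fields. The earlier guarantees known to us for this setting use $2^{\Omega(k)}$ queries. If every failure has a $k$-field trigger, the same bounds hold from an arbitrary failing input, provided that the output need not contain it. This proviso is necessary: generalizing an adversarially chosen input can require $2^{\Omega(k)}$ queries, even when $2^{\Omega(k)}$ relevant fields are allowed.**

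## I. Introduction

A testing campaign often ends with a single input, made of many fields, that causes a failure. A developer would like a rule that fixes few of these fields and reproduces the failure for almost all values of the rest. Vernaza, Guttendorf, Wagner and Koopman [1] gave an algorithm for this task, Hierarchical Product Set Learning (HPSL). If there are $N$ fields with $q$ values each, and the failing inputs form a product set with $k$ relevant fields, HPSL identifies that set with $O(kq\log N)$ queries.

The guarantee is lost when fields interact or several faults overlap. The precision of the output can still be measured, but it may be poor. Obtaining informative results outside the product model is the problem left open in [1].

We keep only a local assumption: some $k$ fields of the given input suffice to force the failure. The other failing inputs may form an arbitrary set. They can therefore mask the trigger, so that changing one of its fields, or many of them, has no visible effect. Exhaustive sampling overcomes masking at a cost proportional to $q^k$. We ask whether an exponential dependence on $k$ is necessary.

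The answer depends on how the input was chosen. Our algorithm isolates a set of influential fields that meets the trigger. If this set contains many trigger fields, fixing all of it makes substantial progress. If it contains few, it can be reduced cheaply to a short list that contains one. Balancing the two cases puts a square root in the exponent.

We make three contributions, stated here for fixed $q$ and $\epsilon$ and for $N\le 2^{\mathrm{poly}(k)}$. First, we generalize a random input with a $k$-field trigger to a rule of precision $1-\epsilon$, with both the number of queries and the size of the rule bounded by $2^{O(\sqrt{k\log k})}$. Second, when all failing inputs have $k$-field triggers, we find such a rule from any one of them, although the rule may describe a different failing input. Third, we show that requiring the rule to contain an adversarially chosen input raises the cost to $2^{\Omega(k)}$, even for these systems.

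## II. Method

Inputs lie in $\mathcal X^N$, where $|\mathcal X|=q\ge2$ and $N\ge2$. The failing inputs form an arbitrary set $\tau$, and an oracle evaluates its indicator $f$. We are given a seed $s\in\tau$, an integer $k\ge1$, and an error $\epsilon\in(0,1/2]$. Unless another distribution is named, expectations, norms and densities refer to the uniform distribution. We write
$$\delta=\epsilon/20,\qquad M=kq\log_2(2N)/\epsilon .$$

### A. Rules and triggers

An input $x$ and a set of fields $H$ define the *rule* $\{z:z_H=x_H\}$. This is a product set with $|H|$ relevant fields. Its *precision* is
$$\operatorname{prec}(x,H)=\mathbb E[f(z)\mid z_H=x_H].$$
A set $T$ is a *trigger* for $x$ if $\operatorname{prec}(x,T)=1$. For example, the relevant fields of a product set $P\subseteq\tau$ form a trigger for every point of $P$. Our goal is a small $H$ with $\operatorname{prec}(s,H)\ge1-\epsilon$.

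### B. Isolating influential fields

Suppose the current rule $H$ is imprecise. Algorithm 1 extends $s_H$ to a partial assignment $y$ that leaves few fields unassigned. It mostly copies the seed, while trying to keep the failure probability away from one.

For a batch $B$ of unassigned fields and $u\in\mathcal X^B$, define
$$g(u)=\mathbb E[f\mid y,u]-\mathbb E[f\mid y],\qquad a=\mathbb E_u|g(u)|.$$
Batches with large influence $a$ are postponed. Occasionally a batch is *steered*: it receives fresh values chosen to lower the failure probability.

```
Function Isolate(s, H, Λ) =
    y := s on H;  U := all fields outside H
    for t = 1, ..., n do
        I_t := a random set containing each field independently w.p. β
        B := I_t ∩ U
        estimate a; call the step heavy if the estimate exceeds 3η/4
        with probability θ:                                  (steer)
            draw two independent uniform assignments to B
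            y_B := the one with the smaller estimate of g
            U := U \ B
        otherwise, if the step is not heavy:                 (copy)
            y_B := s_B;  U := U \ B
    return (U, y)
```
Algorithm 1: Isolation of influential fields

The argument $\Lambda\ge1$ controls how atypical the seed may be. The parameters are
$$d=\lceil4\ln N\rceil,\quad \theta=\frac{\delta}{kd},\quad \gamma=\frac\theta2,\quad R=q\Big(\Lambda+\ln\frac1\delta+2\Big),$$
$$\eta=\frac{\delta\gamma}{64dqR},\quad n=\Big\lceil\frac{2\cdot10^4d^2R^2}{\delta\gamma^3}\Big\rceil,\quad \beta=\frac dn,\quad \zeta=\frac{\delta\eta}{10n},$$
$$h_*=\Big\lceil\frac2{\gamma\eta\delta}\Big\rceil,\qquad \ell(\Lambda)=\lceil h_*\log_2n+\log_2(1/\delta)\rceil .$$
They satisfy $\beta R\le1$ and $h_*\le n/2$.

Each estimate uses fresh randomness and has expected absolute error at most $\zeta$. Direct sampling achieves this with $O(\zeta^{-2})$ queries for $g(u)$ and $O(\zeta^{-4})$ queries for $a$. Note that the algorithm reads a seed value outside $H$ only when it copies that value.

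### C. Growing a rule

Let $f_y$ be the function on $\mathcal X^U$ obtained by fixing $y$ in $f$. Algorithm 2 takes an integer $1\le w\le k$ and a number $D\ge1$. It uses a procedure `Probe`, given in Lemma 3, which returns a short list of fields. The list meets any trigger of size at most $w$ for $f_y$, with high probability, provided that $\mathbb Ef_y\le1-\delta$. Set
$$r=\lceil\delta^{-1}\ln(100k)\rceil,\qquad \Lambda(C)=D+(|C|+1)\ln(2N).$$

```
Function Generalize(s, w, D) =
    if D > N then return all fields
    H := ∅
    repeat ⌊k/w⌋ + 1 times                                   (a round)
        C := H;  W := ∅
        repeat w times                                       (a stage)
            estimate prec(s, C) within ε/4, w.p. ≥ 1 − 1/(100k)
            if the estimate is at least 1 − 3ε/4 then return C
            C' := C
            repeat r times
                (U, y) := Isolate(s, C, Λ(C))
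                if |U| ≤ ℓ(Λ(C)) then
                    W := W ∪ U;  C' := C' ∪ Probe(f_y)
            C := C'
        H := C ∪ W
    return ∅
```
Algorithm 2: Generalization of a seed

## III. Discussion

*1) Why fixing fields has a price:* The set $C$ is chosen by examining the seed. Conditioned on this choice, the remaining seed values may be atypical by about $|C|\log N$ bits. Isolation must tolerate this, and its output is then larger than $C$ by a factor $M^{O(1)}$. Paying that factor for each trigger field would be exponential in $k$. Algorithm 2 pays it once per $w$ trigger fields, because the length of a probe list does not depend on $|C|$.

*2) Rare faults:* A guarantee for 99% of all inputs says nothing about a fault of probability $q^{-k}$. Our exceptional set has density at most $e^{-D}$, and the size of the rule is only linear in $D$. Taking $D$ slightly above $k\ln q$ therefore covers such faults.

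*3) Comparison with exhaustive sampling:* By a union bound, $O(q^kk\log N/\epsilon)$ uniform queries refute every rule through $s$ that has at most $k$ fields and precision below $1-\epsilon$. This yields a shorter rule than ours, but with exponentially many queries. For $k=\Theta(\log N)$ and fixed $q,\epsilon$, it uses $N^{\Theta(1)}$ queries, whereas our query count and rule size are both $N^{o(1)}$.

*4) Limitations:* We do not obtain bounds polynomial in $k$, and we do not prove that the square root is optimal for random seeds. The trigger must force the failure exactly, and the oracle must be deterministic. The results are asymptotic, and the constants have not been tuned for practical use.

## IV. Analysis

We begin with correctness, then bound the cost, and finally treat arbitrary seeds.

*Theorem 1:* For every $\tau\subseteq\mathcal X^N$ and every choice of parameters, there is a set $E$ with $|E|\le e^{-D}q^N$ such that the following holds. If $s\notin E$ has a trigger of at most $k$ fields, then with probability at least $0.9$, `Generalize` returns a set $H$ with $\operatorname{prec}(s,H)\ge1-\epsilon$.

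The proof uses three lemmas. Recall the orthogonal decomposition $\phi=\sum_{J\subseteq U}\phi^{=J}$ of a function on $\mathcal X^U$. The component $\phi^{=J}$ depends only on the fields in $J$, and averaging $\phi$ over the fields outside $B$ gives $\sum_{J\subseteq B}\phi^{=J}$. The General Hypercontractivity Theorem [2, Ch. 10] states that, for $p>2$ and $0\le\lambda\le(p-1)^{-1}q^{-(1-2/p)}$,
$$\sum_J\lambda^{|J|}\|\phi^{=J}\|_2^2\le\|\phi\|_{p/(p-1)}^2.\tag{1}$$

The first lemma bounds the bias introduced by copying a batch of small influence.

*Lemma 1:* Let $\rho\le e^L$ be a probability density on $\mathcal X^U$, with $L>0$, and let $R=q(L+2)$. Let $B$ contain each field independently with probability $\beta\le1/R$, and let $\rho_B$ be the marginal density on $B$. For each $B$, let $g_B:\mathcal X^B\to[-1,1]$ have mean zero, and put $a_B=\mathbb E|g_B|$. Then for $\eta>0$ and $0<\gamma\le1$,
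$$\mathbb E_B\Big[\mathbf 1\{a_B\le\eta\}\big(\mathbb E[\rho_Bg_B]-\gamma a_B\big)^+\Big]\le\frac{32\beta\eta qR}{\gamma}+\frac{10^4\beta^2R^2}{\gamma^3}.$$

*Proof:* Apply (1) with $p=L+2$ and $\lambda=1/R$. Since $\|\rho\|_{p/(p-1)}\le e^{L/p}\le e$, we obtain $\sum_JR^{-|J|}\|\rho^{=J}\|_2^2\le8$. Write $b_i=\rho^{=\{i\}}$ and $\rho_B=1+\sum_{i\in B}b_i+\psi_B$. It follows that
$$\sum_i\|b_i\|_2^2\le8R,\qquad \mathbb E_B\|\psi_B\|_2^2\le8\beta^2R^2.\tag{2}$$

Put $c=\gamma/4$, and call field $i$ *biased* if $\|b_i\|_\infty>c$. Since $\|b_i\|_\infty^2\le q\|b_i\|_2^2$,
$$\sum_{i\text{ biased}}\|b_i\|_\infty\le32qR/\gamma.\tag{3}$$
Let $Z$ be the sum of $b_i$ over the unbiased fields of $B$. Using $\mathbb Eg_B=0$ and $|g_B|\le1$, we have
$$\mathbb E[\rho_Bg_B]-\gamma a_B\le a_B\!\!\sum_{i\in B\text{ biased}}\!\!\|b_i\|_\infty+\mathbb E(|\psi_B|-2c)^++\mathbb E(|Z|-2c)^+.$$
By (3), the first term contributes at most $32\beta\eta qR/\gamma$ to the expectation in the statement. By (2) and the inequality $(t-2c)^+\le t^2/(8c)$, the second contributes at most $4\beta^2R^2/\gamma$.

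For the third term, regard both $B$ and the input as random. Then $Z=\sum_i\xi_i$, where the $\xi_i$ are independent with mean zero, $|\xi_i|\le c$, and $\sum_i\mathbb E\xi_i^2\le v:=8\beta R$. Define
$$V=\sum_i\xi_i^2,\qquad Z_1=Z^2-V,\qquad Z_2=V^2-\sum_i\xi_i^4.$$
Independence gives $\mathbb EZ_1^2\le2v^2$ and $\mathbb EZ_2\le v^2$.

Suppose $|Z|>2c$. If $V\le Z^2/2$, then $Z^4\le4Z_1^2$. Otherwise $V>2c^2$, so $\sum_i\xi_i^4\le c^2V\le V^2/2$ and $Z^4\le8Z_2$. Hence
$$\mathbb E(|Z|-2c)^+\le\frac{\mathbb E[4Z_1^2+8Z_2]}{(2c)^3}\le\frac{8192\beta^2R^2}{\gamma^3}.$$
Adding the three bounds completes the proof. ■

Call a run of `Isolate` *open* if it ends with $|U|\le\ell(\Lambda)$ and $\mathbb Ef_y\le1-\delta$.

*Lemma 2:* Fix $H$ and $\Lambda$. Call $x$ *bad* if $\operatorname{prec}(x,H)\le1-10\delta$ and `Isolate`$(x,H,\Lambda)$ is open with probability less than $4\delta$. The bad inputs have density at most $e^{-\Lambda}$.

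*Proof:* It suffices to prove the bound for each fixed value of $x_H$. Suppose it fails, and draw the other fields of $x$ from the uniform distribution $\nu$ on the bad completions. The density of $\nu$ is at most $e^\Lambda$. We show that the run is open with probability at least $4\delta$, which is a contradiction.

The *history* after step $t$ consists of the algorithm's random choices and the values copied so far. Given the history, $x$ has distribution $\nu$ conditioned on the copied values, since no other values have been read. Let $m_t$ be the $\nu$-probability of these values divided by their uniform probability. Let $\sigma$ be the first $t$ with $m_t<\delta$, or infinity if there is none.

For fixed random choices, the event $\sigma\le n$ is a disjoint union of partial assignments. Each has $\nu$-probability below $\delta$ times its uniform probability, so
$$\Pr[\sigma\le n]\le\delta.\tag{4}$$
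While $t<\sigma$, the conditional density $\rho$ of $x_U$ is at most $e^\Lambda/\delta$.

Let $G_t=\mathbb E[f\mid y]$ after step $t$, and let $h_t$ count the heavy steps so far. Consider the potential
$$\Psi_t=G_t+\gamma\eta h_t/2.$$
Condition on a history with $t<\sigma$ and on the next batch $B$. For independent uniform $u,u'$, Jensen's inequality gives
$$\mathbb E\min\{g(u),g(u')\}=-\tfrac12\mathbb E|g(u)-g(u')|\le-a/2.$$
Choosing between $u$ and $u'$ by their estimates loses at most $2\zeta$ in expectation. Copying changes $G$ by $X=\mathbb E[\rho_Bg]$ in expectation. The estimates and the steering coin are conditionally independent of $x$, so
$$\mathbb E[\Psi_{t+1}-\Psi_t]\le2\zeta+\Pr[\text{not heavy}]\big((1-\theta)X-\gamma a\big)+\Pr[\text{heavy}]\,\gamma(\eta/2-a).$$
By Markov's inequality, $\Pr[\text{heavy}]\le4\zeta/\eta$ if $a<\eta/2$, and $\Pr[\text{not heavy}]\le4\zeta/\eta$ if $a>\eta$. Therefore
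$$\mathbb E[\Psi_{t+1}-\Psi_t]\le\mathbf 1\{a\le\eta\}(X-\gamma a)^++10\zeta/\eta.$$

Now average over $B$ using Lemma 1 with $L=\Lambda+\ln(1/\delta)$, and sum up to $t^*=\min\{n,\sigma\}$:
$$\mathbb E\Psi_{t^*}\le G_0+\frac{32d\eta qR}{\gamma}+\frac{10^4d^2R^2}{n\gamma^3}+\frac{10n\zeta}{\eta}\le G_0+2\delta\le1-8\delta.$$
Both terms of $\Psi$ are nonnegative. Consequently,
$$\Pr[G_{t^*}\le1-\delta]\ge7\delta,\qquad \Pr[h_{t^*}>h_*]\le\delta.\tag{5}$$

It remains to bound the final size of $U$. A field stays in $U$ only if every step $t$ for which it lies in $I_t$ is heavy. Fix a set of $h_*$ steps. The probability that a given field is sampled at no other step is
$$(1-\beta)^{n-h_*}\le e^{-d/2}\le N^{-2},$$
independently for different fields. A union bound over sets of $h_*$ steps and sets of $\ell=\ell(\Lambda)$ fields gives
$$\Pr[h_n\le h_*\text{ and }|U|\ge\ell]\le n^{h_*}N^{\ell}N^{-2\ell}\le\delta.\tag{6}$$
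By (4), (5) and (6), the run is open with probability at least $4\delta$. ■

*Lemma 3:* Let $\alpha=\delta^2q^{-w}/w$. There is a procedure `Probe` which, given oracle access to $\phi:\mathcal X^U\to\{0,1\}$, runs in time $\mathrm{poly}(|U|,k,1/\alpha)$ and returns at most $\lceil1/\alpha\rceil$ fields. Suppose that $\mathbb E\phi\le1-\delta$ and that some assignment to a set $S$ of at most $w$ fields forces $\phi=1$. Then the output meets $S$ with probability at least $1-1/(100k)$.

*Proof:* Define $\omega_i=\sum_{J\ni i}\|\phi^{=J}\|_2^2/|J|$. These numbers are nonnegative and sum to $\operatorname{Var}\phi\le1/4$. Moreover,
$$\sum_{i\in S}\omega_i\ge\sum_{\emptyset\ne J\subseteq S}\|\phi^{=J}\|_2^2=\operatorname{Var}\mathbb E[\phi(u)\mid u_S]\ge q^{-w}\delta^2.$$
Thus some $i\in S$ has $\omega_i\ge\alpha$.

For $B\subseteq U$, let $u,u'$ be uniform inputs that are equal on $B$ and independent elsewhere. Then
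$$Q(B):=\mathbb E[\phi(u)\phi(u')]=\sum_{J\subseteq B}\|\phi^{=J}\|_2^2.$$
If $B$ consists of the fields preceding $i$ in a uniformly random order, then $\mathbb E[Q(B\cup\{i\})-Q(B)]=\omega_i$. Four queries therefore give an unbiased estimate of $\omega_i$ lying in $[-1,1]$.

`Probe` averages enough such estimates that, by Hoeffding's inequality, all errors are at most $\alpha/3$ with the required probability. It returns the $\lceil1/\alpha\rceil$ fields with the largest estimates, or all of $U$ if there are fewer. At most $3/(4\alpha)$ fields have estimates of at least $2\alpha/3$, and one of them is in $S$. ■

*Proof of Theorem 1:* The case $D>N$ is immediate. Otherwise, let $E$ consist of the inputs that are bad for some pair $(C,\Lambda(C))$. By Lemma 2, its density is at most
$$\sum_{j\ge0}N^je^{-D}(2N)^{-(j+1)}\le e^{-D}.$$

Fix $s\notin E$ and a trigger $T$ for $s$ with $|T|\le k$. If a stage estimates the precision correctly, then either it returns a valid rule or $\operatorname{prec}(s,C)\le1-\epsilon/2=1-10\delta$.

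In the latter case, each run of `Isolate` is open with probability at least $4\delta$. It steers a field of $T$ with probability at most $kn\beta\theta=\delta$. So, except with probability $(1-3\delta)^r\le1/(100k)$, some run is open and steers no field of $T$.

Consider the first such run, and put $S=T\cap U$. This set is disjoint from $C$. Since $y$ agrees with $s$ on $T\setminus S$, the assignment $s_S$ forces $f_y=1$. There are two cases.

- If $|S|>w$, then $W$ now contains more than $w$ fields of $T\setminus H$.
- If $|S|\le w$, then by Lemma 3 the stage adds a new field of $T$ to $C$, except with probability $1/(100k)$.

There are at most $2k$ stages, so the error events have total probability at most $0.06$. If none occurs, every completed round adds at least $w$ fields of $T$ to $H$. This cannot happen $\lfloor k/w\rfloor+1$ times, so some stage returns a valid rule. ■

We next bound the cost. The implied constants in the following theorem are absolute.

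*Theorem 2:* `Generalize` returns at most $K$ fields, makes $K^{O(1)}$ queries, and takes time $NK^{O(1)}$, where
$$K=(D+q^w)\,M^{O(k/w)}.$$
For $w=\min\{k,\lceil\sqrt{k\ln M/\ln q}\,\rceil\}$, this gives
$$K\le D\exp\Big(O\big(\sqrt{k\ln q\ln M}+\ln M\big)\Big).\tag{7}$$

*Proof:* We may assume $D\le N$. Every $\Lambda$ used then satisfies $\ln\Lambda=O(\ln N)$. The definitions give $h_*\le\Lambda M^{O(1)}$ and $\log n\le M^{O(1)}$, so
$$\ell(\Lambda)\le\Lambda M^{O(1)}.$$
A call to `Isolate` makes $(\Lambda M)^{O(1)}$ queries.

During a round, $|C|\le|H|+wr\lceil1/\alpha\rceil\le|H|+q^wM^{O(1)}$. Hence $\Lambda(C)\le(|H|+D+q^w)M^{O(1)}$. The set $W$ is a union of at most $wr$ sets, each of size at most $\ell(\Lambda(C))$. Thus a round multiplies $|H|+D+q^w$ by at most $M^{O(1)}$, and there are at most $2k/w$ rounds.

This bounds all set sizes and all values of $\Lambda$ by $K$. There are at most $2kr$ calls to each subroutine, and the query and time bounds follow. Substituting $w$ and using $q\le M$ gives (7). ■

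Write $K_0=\exp\big(O(\sqrt{k\ln q\ln M}+\ln M)\big)$. For fixed $q,\epsilon$ and $N\le2^{\mathrm{poly}(k)}$, this is $2^{O(\sqrt{k\log k})}$.

*Corollary 1:* Let $\tau$ be arbitrary. Suppose $s$ is uniform on a nonempty product set $P\subseteq\tau$ with at most $k$ relevant fields, or uniform on the nonempty set of all inputs having triggers of size at most $k$. Then $K_0$ queries and time $NK_0$ suffice to find, with probability at least $0.85$, a rule that contains $s$, has at most $K_0$ fields, and has precision at least $1-\epsilon$.

*Proof:* Either set has density at least $q^{-k}$. Taking $D=k\ln q+3$ gives $\Pr[s\in E]\le e^{-3}<0.05$. Apply Theorems 1 and 2. ■

*Corollary 2:* Suppose every input in $\tau$ has a trigger of at most $k$ fields. From any $s\in\tau$, $K_0$ queries and time $NK_0$ suffice to find, with probability at least $0.85$, a rule with at most $K_0$ fields and precision at least $1-\epsilon$. The rule need not contain $s$.

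*Proof:* Run the following walk from $s$. Propose a move by resampling each field independently with probability $1/(2k)$, and accept if the result is in $\tau$. A proposal leaves a given trigger of the current input untouched with probability at least $1/2$, so it is accepted with at least that probability. Stop after $j=\lceil2k\ln(qN)\rceil$ accepted moves, and call the result $s'$.

The law of an accepted move is pointwise at most twice the law of a proposal. After $j$ unconditioned proposals, the density would be at most
$$\big(1+q(1-1/(2k))^j\big)^N\le e.$$
Hence the density of $s'$ is at most $e\,2^j$. With $D=j+5$, we have $\Pr[s'\in E]\le e^{-4}<0.02$. By Markov's inequality, the walk needs more than $100j$ proposals with probability at most $0.02$, and we abandon it in that case. Now apply Theorems 1 and 2 to $s'$. ■

Finally, we show that Theorem 1 needs an exceptional set, and that Corollary 2 needs the freedom to change the seed.

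*Theorem 3:* Let $\mathcal X=\{0,1\}$, $k=200\kappa$ and $N=2^{20\kappa}$, for an integer $\kappa\to\infty$. There is a distribution over sets $\tau$, each containing $s=0^N$ and each a union of product sets with $k$ relevant fields, with the following property. Any randomized algorithm making at most $2^\kappa$ queries has probability $o(1)$ of returning $H$ with $|H|\le2^\kappa$ and $\operatorname{prec}(s,H)>2^{1-\kappa}$.

*Proof:* Let $\tau$ be a union of independent random terms, each on a uniformly random ordered list of $k$ distinct fields. There are $2^{6\kappa}$ *hidden* terms, which require all their fields to be zero. There are $2^{48\kappa}$ *visible* terms, which require their first $2\kappa$ fields to be one and the rest to be zero. Write $\pi(z)$ for the fraction of ones in $z$.

With probability $1-o(1)$, the visible terms have two properties.

(a) They cover every $z$ with $0.01\le\pi(z)\le0.04$. Indeed, since $k^2/N\to0$, one term covers a given such $z$ with probability at least $(1-o(1))\,0.01^{2\kappa}\,0.96^{k}\ge2^{-26\kappa}$. So some such $z$ is uncovered with probability at most $2^N\exp(-2^{22\kappa})=o(1)$.

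(b) For every $H$ with $|H|\le2^\kappa$, fewer than $2^\kappa$ of them have at least $k/2$ fields in $H$. For a fixed $H$, one term has this many with probability at most
$$\xi=2^k(2^\kappa/N)^{k/2}=2^{200\kappa-1900\kappa^2}.$$
It suffices to consider $|H|=2^\kappa$, so (b) fails with probability at most $(N2^{48\kappa}\xi)^{2^\kappa}=o(1)$.

Fix visible terms with both properties. Let $f_0(z)=1$ if $\pi(z)\le0.04$ or if a visible term covers $z$, and let $f_0(z)=0$ otherwise. We compare $f$ with $f_0$ at a fixed $z$.

- If $\pi(z)<0.01$, each hidden term covers $z$ with probability at least $(0.99-k/N)^k\ge2^{-3\kappa}$. Thus $f(z)\ne f_0(z)$ with probability at most $\exp(-2^{3\kappa})$.
- If $0.01\le\pi(z)\le0.04$, the functions agree by (a).
- If $\pi(z)>0.04$, they differ with probability at most $2^{6\kappa}\,0.96^k\le2^{-5\kappa}$.

Run the algorithm with oracle $f_0$. Its queries and its output $H$ are independent of the hidden terms. With probability at least $1-2^{-4\kappa}$, the run with oracle $f$ is identical. If $|H|\le2^\kappa$, then with probability at least $1-2^{6\kappa}\xi$ no hidden term has $k/2$ or more fields in $H$.

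In that event, consider a uniform input that is zero on $H$. Each term with fewer than $k/2$ fields in $H$ holds with probability at most $2^{-100\kappa}$. The other terms are all visible, and by (b) there are fewer than $2^\kappa$ of them. Each requires $2\kappa$ ones, and so holds with probability at most $2^{-2\kappa}$. Therefore
$$\operatorname{prec}(s,H)\le2^{49\kappa}2^{-100\kappa}+2^{-\kappa}\le2^{1-\kappa}.\qquad ■$$

## V. Related work

Our problem comes from HPSL [1], which extends delta debugging [3]. In query complexity, triggers are called certificates, and rules of high precision are called approximate certificates or anchors [4].

The closest work is that of Blanc, Koch, Lange and Tan [5]. For monotone Boolean functions whose inputs all have certificates of size at most $k$, they find a certificate with $O(k^8\log N)$ queries. Without monotonicity, they give an upper bound of $O(2^kk\log N)$ and, for exact certificates, a lower bound of $\Omega(2^k+k\log N)$. Corollary 1 avoids the exponential cost by using a random seed and returning a larger, approximate certificate. Theorem 3 shows that the latter relaxation alone is insufficient when only failing inputs have short certificates.

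Blanc, Lange and Tan [6] find approximate certificates of polynomial size with polynomially many queries. They assume short approximate certificates for both outputs of the function, and their guarantee is for most uniformly random inputs. Our bounds are weaker, but they require nothing of the passing inputs and apply to exponentially rare failures. Alman, Nadimpalli, Patel and Servedio [7] use random walks from a positive example to list-decode a term of an $m$-term DNF formula in time $(Nm)^{O(\log(Nm))}$. Corollary 2 has a weaker output, but does not depend on the number of terms.

Several ingredients are borrowed. Biasing a process by rare interventions goes back to Lichtenstein, Linial and Saks [8], and our steering step is a form of the tampering attack of Austrin et al. [9]. Eldan, Wigderson and Wu [10] use a controlled sequence of restrictions to keep a low-influence function undetermined. The scores in Lemma 3 are Owen's Shapley values for variance [11]. The union bound defining $E$ is the description-length argument used in adaptive data analysis [12]. To our knowledge, the isolation of a set of size nearly linear in $\Lambda$, and its combination with probing, are new.

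## VI. Conclusions

A random failing input with a $k$-field trigger can be generalized to a high-precision product set without any assumption on the rest of the system. For fixed alphabet and error and $N\le2^{\mathrm{poly}(k)}$, both the number of queries and the number of relevant fields are $2^{O(\sqrt{k\log k})}$. For adversarial seeds, one of these quantities must be exponential in $k$.

The main remaining question is whether polynomial bounds are possible for random seeds. It would also be useful to handle triggers that force the failure only with high probability, since our argument relies on exact triggers to measure progress.
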